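# Doubly-even codes give leading-order loop corrections for hard spheres in Hamming space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of $N$ hard spheres of diameter $d\approx\delta n$ in $\{0,1\}^n$ is usually estimated from the liquid solution of the Bethe equations or, for even $d$, from a solution concentrated on one parity sublattice. We ask whether this estimate is correct to leading order, as $n\to\infty$, at all densities where it predicts many packings. We prove that it is not. For every $\delta\in[1/8,1/4]$, with no arithmetic condition on $n$ or $d$, there is an explicit interval of such densities on which the true entropy is larger by a positive multiple of $nN$. The additional packings lie on unions of cosets of doubly-even codes of rate close to one half. The bound is one-sided and does not identify the equilibrium state. We also show that, for fixed $0<\delta<1/2$, the largest $N$ at which some solution of the loopy Bethe equations has nonnegative entropy is of order $n$ times the true maximum number of spheres.

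## I. Introduction

A binary code of minimum distance $d$ is a packing of hard spheres in the Hamming space. When $d$ is proportional to the dimension $n$, the Gilbert–Varshamov (GV) lower bound and its improvements by a factor of order $n$ [4, 5] are exponentially far from the linear programming upper bound [6]. Statistical mechanics approaches this gap by estimating the number of packings at each density.

Parisi and Zamponi [2] computed the entropy of the liquid. They found that it vanishes at a density of order $n$ times the GV density, and they proposed a glass transition. For even $d$ they also observed a transition to a state on one parity sublattice, and they noted that other phases might occur for special $n$ and $d$. Ramezanpour and Zecchina [3] obtained the liquid and the parity crystal as solutions of the Belief Propagation (BP) equations. Ramezanpour and Moghimi-Araghi [1] then wrote an exact tree representation that includes all loops of the interaction graph. The approximate solutions whose entropy they evaluated gave the liquid value again.

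On the rigorous side, spectral methods control the fluid regime for hard-core models on graphs [7] and for Euclidean spheres [8]. Perkins [9] studied the liquid formula as an upper bound, the birthday inequality. He proved it at low densities and showed that it fails at high density in $\mathbb R^{24}$.

Here we ask whether, once parity is accounted for, the loops can change the leading order of the entropy before the predicted entropy runs out. We show that they can. The excluded volume of a sphere is concentrated in its last few shells. By fixing distances modulo four, the spheres avoid the largest of these shells. This costs half of the entropy of each sphere, and for a range of $\delta$ the gain is greater than the cost.

The rest of this section states the problem and the results. Section II constructs a set of sites with a small excluded volume, and Sec. III counts the packings on it. Section IV treats all solutions of the loopy Bethe equations. Section V concludes, and two lemmas are proved in Appendices A and B.

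### A. The problem statement

Let $D(x,y)$ be the Hamming distance and $|x|$ the weight. As in [1], the partition function and the entropy are

$$
Z_n(N,d)=\sum_{x_1,\dots,x_N\in\{0,1\}^n}\ \prod_{i<j}\mathbb I\big(D(x_i,x_j)\ge d\big)=e^{S_n(N,d)} .
$$

The number of codes of size $N$ is $Z_n(N,d)/N!$, and $N_{\max}$ is the largest $N$ with $Z_n(N,d)>0$. Two points *conflict* if their distance is less than $d$; in particular, each point conflicts with itself. Two uniform points conflict with probability $v_d=2^{-n}\sum_{l<d}\binom nl$.

To treat both parities of $d$ together, put

$$
(m,d')=\begin{cases}(n,d), & d\text{ even},\\ (n+1,d+1), & d\text{ odd}.\end{cases}
$$

Let $E\subset\mathbb F_2^m$ be the space of words of even weight, and define

$$
B=\{x\in E:|x|<d'\},\qquad u=|B|/|E| .
$$

For odd $d$, adding a parity bit identifies $\{0,1\}^n$ with $E$, and $u=v_d$. For even $d$, the space $E$ is the even sublattice, and $u<v_d$. In both cases we regard $E$ as a set of sites of the original problem. Two sites $x,y\in E$ conflict exactly when $x+y\in B$.

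The cavity prediction is

$$
S^{\rm cav}_n(N,d)=Nn\ln2+\binom N2\ln(1-u). \tag{1}
$$

For odd $d$ this is the liquid entropy of [1, 3]. For even $d$ it exceeds the liquid entropy and equals the entropy of the parity crystal [3, Eq. (33)] up to $N\ln 2$. We call $S_n-S_n^{\rm cav}$ the loop correction.

Throughout, the limit is

$$
n\to\infty,\qquad d/n\to\delta\in(0,1/2),\qquad Nu/n\to\varphi\in(0,\infty). \tag{2}
$$

Write $H=H(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$. Then $|B|=e^{nH+o(n)}$, and

$$
\frac{S^{\rm cav}_n}{nN}\to\ln2-\frac\varphi2,\qquad \frac{S^{\rm cav}_n-\ln N!}{nN}\to H-\frac\varphi2 .
$$

Thus (1) predicts many codes for $\varphi<2H$ and fewer than one for $\varphi>2H$. Our question is whether the loop correction is $o(nN)$ for all $\varphi<2H$.

### B. Summary of the results

Define

$$
\kappa=\frac{2\delta^2}{\delta^2+(1-\delta)^2}<1,\qquad h=H-\frac{\ln2}{2},\qquad 
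\varphi_-=\frac{\ln2}{1-\kappa},\qquad \varphi_+=\frac h\kappa .
$$

The condition $h>0$ means $\delta>0.1100\ldots$.

- The entropy has a lower bound that decreases more slowly with the density than (1).

  **Theorem 1.** *In the limit (2), if $h>0$ and $\varphi<\varphi_+$, then*
  $$
  \liminf\frac{S_n(N,d)}{nN}\ \ge\ \frac{\ln2}{2}-\frac{\kappa\varphi}{2}. \tag{3}
  $$

- For a range of $\delta$, this bound overtakes (1) while (1) still predicts many codes. The answer to our question is therefore negative.

  **Theorem 2.** *Suppose that*
  $$
  \frac{H(\delta)}{\ln 2}>\frac12+\frac{2\delta^2}{1-2\delta}, \tag{4}
  $$
  *which holds for all $\delta\in[1/8,1/4]$. Then $\varphi_-<\min(\varphi_+,2H)$. In the limit (2), for every $\varphi\in(\varphi_-,\varphi_+)$,*
  $$
  \liminf\frac{S_n(N,d)-S_n^{\rm cav}(N,d)}{nN}\ \ge\ \frac{1-\kappa}{2}\,(\varphi-\varphi_-)>0 .
  $$

- The loopy BP equations have solutions whose Bethe entropy is at least the right side of (3). When all their solutions are allowed, they overestimate $N_{\max}$, but only by a factor of order $n$. Let $S^{\rm BP}_n(N,d)$ be the supremum of the Bethe entropy over all solutions, and let $N^{\rm BP}_{\max}$ be the largest $N$ for which it is nonnegative.

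  **Theorem 3.** *(a) If $h>0$, then (3) holds with $S_n^{\rm BP}$ in place of $S_n$, for every $\varphi>0$.*

  *(b) For all $1\le d<n$,*
  $$
  2(N_{\max}-1)\ln N_{\max}\ \le\ N^{\rm BP}_{\max}\ \le\ (1+2n\ln2)\,N_{\max}.
  $$

## II. A set of sites with a smaller excluded volume

We assume $h>0$ in this section.

### A. Shells and overlaps

Let $r=\delta/(1-\delta)<1$. For fixed $i$, the ratio $\binom m{d'-2i}/\binom m{d'}$ tends to $r^{2i}$, and these ratios are dominated by a convergent geometric series. Hence the fraction of words of $B$ whose weight is congruent to $d'$ modulo 4 tends to

$$
\frac{r^4+r^8+\cdots}{r^2+r^4+\cdots}=\frac{r^2}{1+r^2}=\frac\kappa2 . \tag{5}
$$

The same congruence selects about half of $E$. This suggests looking for a set whose distances are nearly all congruent to $d'$ and are otherwise typical. Its conflict probability should be $\kappa u$.

Such a set has only $O(2^{n/2})$ points. Indeed, the matrix with entries $\mathrm i^{D(x,y)}$ is the $m$-th tensor power of a matrix of norm $\sqrt2$. For $A\subseteq E$ this gives $\big|\sum_{x,y\in A}(-1)^{D(x,y)/2}\big|\le2^{m/2}|A|$. The construction below reaches this size up to a factor $e^{o(n)}$.

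We also need the overlap of two excluded volumes. For $a\in E$,

$$
|B\cap(B+a)|\le r^{-d'}\sum_{x\in\mathbb F_2^m}r^{(|x|+|x+a|)/2}
=r^{-d'}(1+r)^m\left(\frac{2\sqrt r}{1+r}\right)^{|a|}.
$$

Here $r^{-d'}(1+r)^m=e^{nH+o(n)}$ and $2\sqrt r<1+r$. So there is a constant $c_0\in(0,h)$ such that, for large $n$,

$$
|B\cap(B+a)|\le e^{n(H-c_0)}\qquad\text{whenever }|a|\ge m/10. \tag{6}
$$

### B. Cosets of a random doubly-even code

On $E$, the function $Q(x)=|x|/2\bmod2$ is a quadratic form:

$$
Q(x+y)=Q(x)+Q(y)+x\cdot y .
$$

A subspace on which $Q$ vanishes is a *doubly-even code*. Put $\epsilon=d'/2\bmod2$, so that the favorable differences are those with $Q=\epsilon$.

We average over the symmetries of $Q$. Averaging over doubly-even codes goes back to MacWilliams, Sloane and Thompson [10]. Venkatesh [11] used a gain of similar arithmetic origin for lattice packings.

**Lemma 4.** *There is a subspace $W\subseteq E$ of dimension $2w$, where $w=\lfloor(m-1)/2\rfloor$, on which the dot product is nondegenerate and for which the following holds. Let $g$ be a uniformly random linear automorphism of $W$ preserving $Q$.*

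*(i) For nonzero $t\in W$, the probability $\mathbb P(gt\in B)$ depends only on $Q(t)$. It is $(\kappa+o(1))u$ if $Q(t)=\epsilon$, and $(2-\kappa+o(1))u$ otherwise.*

*(ii) For each fixed $j$ there is a constant $C_j$ such that, for large $n$, all $L\subseteq W$ and all linearly independent $t_1,\dots,t_j\in W$,*
$$
\mathbb P(t_1,\dots,t_j\in gL)\le C_j\,(|L|/|W|)^j .
$$

The proof is in Appendix A.

A nondegenerate quadratic space of dimension $2w$ over $\mathbb F_2$ contains $w-1$ mutually orthogonal hyperbolic planes [17]. That is, there are independent vectors $e_i,f_i\in W$, $1\le i\le w-1$, with

$$
Q\Big(\sum_i(\alpha_ie_i+\beta_if_i)\Big)=\sum_i\alpha_i\beta_i .
$$

Let $k=\lfloor\sqrt n\rfloor$ and define

$$
C=\operatorname{span}(e_{k+1},\dots,e_{w-1}),\qquad y_i=e_i+\epsilon\sum_{j<i}f_j,\qquad A=\bigcup_{i=1}^k(y_i+C).
$$

For $i,j\le k$ we have $Q(y_i)=0$, and $y_i\cdot y_j=\epsilon$ when $i\ne j$. The code $C$ is doubly even and orthogonal to $y_1,\dots,y_k$. Therefore

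$$
Q(x+y)=\epsilon\quad\text{whenever }x,y\in A\text{ lie in different cosets of }C. \tag{7}
$$

The several cosets are what allow us to treat $d'\equiv2\pmod 4$.

Let $L$ be the span of $A$. Then

$$
|A|=k\,2^{w-1-k}=2^{n/2+o(n)},\qquad |L|/|W|=2^{-w-1}\le2^{-n/2}.
$$

### C. Selecting the sites

For a set of sites $U$ and $x\in U$, let $\Gamma(x)$ be the set of points of $U$ that conflict with $x$.

**Proposition 5.** *If $h>0$, there are a constant $c>0$, sets $U\subseteq E$ of size $M=2^{n/2+o(n)}$, and numbers $v=(\kappa+o(1))u$ such that, for large $n$ and all distinct $x,y\in U$,*

$$
|\Gamma(x)|\le vM,\qquad|\Gamma(x)\cap\Gamma(y)|\le e^{-cn}\,vM. \tag{8}
$$

*Proof.* We choose $g$ with three properties and then remove points from $gA$.

*Minimum distance.* By Lemma 4(ii), the probability that $gL$ contains a nonzero word of weight less than $m/10$ is at most $C_12^{-n/2}e^{mH(1/10)}$. This is exponentially small, because $H(1/10)<0.326<\frac12\ln2$.

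*Overlaps.* For $a\in E$ with $|a|\ge m/10$, let $T=B\cap(B+a)\cap W$ and $X_a=|gL\cap T|$. Fix $\ell=\lceil4/c_0\rceil$. An $\ell$-tuple in $T$ of rank $j$ is determined by the positions and values of $j$ independent entries, together with the coefficients expressing the other entries. So there are at most $2^{\ell+j\ell}|T|^j$ such tuples. By Lemma 4(ii), (6) and $c_0<h$,

$$
\mathbb E X_a^\ell\le\sum_{j=0}^\ell2^{\ell+j\ell}C_j\big(|T|\,2^{-n/2}\big)^j=O\big(e^{\ell n(h-c_0)}\big).
$$

Markov's inequality gives $\mathbb P\big(X_a>e^{n(h-c_0/2)}\big)=O(e^{-2n})$. There are at most $2^n$ choices of $a$. Hence, except with exponentially small probability,

$$
X_a\le e^{n(h-c_0/2)}\quad\text{for all }a\in E\text{ with }|a|\ge m/10. \tag{9}
$$

*Number of conflicts.* Let $Y$ be the number of ordered conflicting pairs in $gA$, including the diagonal. By (7) and Lemma 4(i), a pair from different cosets conflicts with probability $(\kappa+o(1))u$. Distinct points of one coset form at most a fraction $1/k$ of the pairs, and they conflict with probability $O(u)$. The diagonal contributes $|A|$, which is negligible because $u|A|=e^{nh+o(n)}$. Thus

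$$
\mathbb EY=(\kappa+o(1))\,u|A|^2 .
$$

By Markov's inequality, $Y\le(1+1/n)\mathbb EY$ with probability at least $1/(n+1)$. For large $n$ we can therefore fix $g$ with all three properties. Put $v=(1+1/n)^2\,\mathbb EY/|A|^2$, so that $Y\le\frac n{n+1}v|A|^2$.

*Removing points.* Start with $U=gA$. As long as some point conflicts with more than $v|U|$ points of the current set $U$, delete it. A deletion from a set of size $i$ removes at least $2vi-1$ ordered conflicting pairs. If the process stops at size $M$, then

$$
v(|A|^2-M^2)-|A|\le Y\le\frac n{n+1}\,v|A|^2 .
$$

Hence $M^2/|A|^2\ge\frac1{n+1}-\frac1{v|A|}\ge\frac1{2n}$. So $M=2^{n/2+o(n)}$, and the first inequality in (8) holds.

For distinct $x,y\in U$, the word $a=x+y$ is a nonzero element of $gL$, so $|a|\ge m/10$. The map $z\mapsto z+x$ sends $\Gamma(x)\cap\Gamma(y)$ into $gL\cap B\cap(B+a)$. Since $vM=e^{nh+o(n)}$, the bound (9) gives the second inequality with $c=c_0/3$. ∎

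## III. The entropy of packings on these sites

### A. The Bethe formula as a lower bound

On a set of sites satisfying (8), the liquid formula is a lower bound for as long as the spheres can be inserted at random.

**Lemma 6.** *Fix $c>0$. Let $U$ be a set of $M\le2^n$ points with a reflexive, symmetric conflict relation satisfying (8), where $v\le e^{-cn}$. Suppose that $N\ge1/v$ and $vMe^{-Nv}\ge e^{cn}$. Then, for $n$ large in terms of $c$, the number $Z_U(N)$ of ordered $N$-tuples in $U$ with no two entries in conflict satisfies*

$$
\ln Z_U(N)\ge N\ln M-\tfrac12vN^2-O(N).
$$

The proof, in Appendix B, inserts the spheres in random batches. It is a counting version of the method of Campos, Jenssen, Michelen and Sahasrabudhe [12] for graphs with small codegrees. Related counts for triangle-free graphs are in [13, 14].

*Proof of Theorem 1.* Take $U$, $M$ and $v$ from Proposition 5. Then $v$ is exponentially small, and

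$$
Nv=(\kappa\varphi+o(1))\,n,\qquad vMe^{-Nv}=e^{n(h-\kappa\varphi)+o(n)} .
$$

Since $\kappa\varphi<h$, Lemma 6 applies after decreasing $c$ if necessary. It gives

$$
S_n(N,d)\ge\ln Z_U(N)\ge nN\Big(\frac{\ln2}2-\frac{\kappa\varphi}2-o(1)\Big).\qquad∎
$$

### B. Comparison with the cavity entropy

*Proof of Theorem 2.* Since $\kappa/(1-\kappa)=2\delta^2/(1-2\delta)$, condition (4) says that $h>\kappa\varphi_-$. Thus $h>0$ and $\varphi_-<\varphi_+$. Also

$$
2H=\ln2+2h>\ln2+\kappa\varphi_-=\varphi_- .
$$

Subtracting $\ln2-\varphi/2$ from the right side of (3) gives $\frac12(1-\kappa)(\varphi-\varphi_-)$.

The left side of (4) is concave in $\delta$ and the right side is convex, so (4) holds on an interval. At $\delta=1/8$ it reads $0.5435\ldots>13/24$, and at $\delta=1/4$ it reads $0.8112\ldots>3/4$. ∎

Numerically, the endpoints of the interval (4) are about $0.124$ and $0.280$. Some values of the densities are listed below.

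| $\delta$ | $\kappa$ | $\varphi_-$ | $2H$ | $\varphi_+$ |
|---|---|---|---|---|
| 0.15 | 0.060 | 0.738 | 0.845 | 1.260 |
| 0.20 | 0.118 | 0.786 | 1.001 | 1.308 |
| 0.25 | 0.200 | 0.866 | 1.125 | 1.079 |

Take $\delta=1/5$ as an example. At $\varphi=2H$ the cavity formula predicts $e^{o(nN)}$ codes, whereas there are at least $e^{0.094\,nN}$. Codes continue to exist up to a density 30% above that point.

The result also bears on the chain representation of [1]. There the exact message of sphere $i$ has normalization $z_i=Z_n(i,d)/Z_n(i-1,d)$, which is approximated by $2^n(1-v_d)^{i-1}$. In the range of Theorem 2, the geometric mean of $z_1,\dots,z_N$ exceeds that of these approximations by a factor exponential in $n$.

## IV. Other solutions of the loopy Bethe equations

For $N\ge2$, the loopy BP equations for probability distributions $\eta_{i\to j}$ on $\{0,1\}^n$ are

$$
\eta_{i\to j}(x)\propto\prod_{l\ne i,j}\mu_{l\to i}(x),\qquad
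\mu_{l\to i}(x)=\sum_{y:\,D(x,y)\ge d}\eta_{l\to i}(y).
$$

A solution defines the marginals

$$
p_i(x)=\frac1{Z_i}\prod_{j\ne i}\mu_{j\to i}(x),\qquad
p_{ij}(x,y)=\frac1{Z_{ij}}\,\mathbb I(D(x,y)\ge d)\,\eta_{i\to j}(x)\,\eta_{j\to i}(y),
$$

where we require the normalizing constants $Z_i$ and $Z_{ij}$ to be positive. The first marginal of $p_{ij}$ is $\eta_{i\to j}\mu_{j\to i}/Z_{ij}=p_i$. Substitution gives the standard form [15] of the Bethe entropy,

$$
\sum_i\ln Z_i-\sum_{i<j}\ln Z_{ij}=\sum_i\mathsf H(p_i)-\sum_{i<j}\mathsf I(p_{ij}), \tag{10}
$$

where $\mathsf H$ is the Shannon entropy and $\mathsf I$ is the mutual information.

### A. A solution for every set of sites

Let $1\le d<n$. Call a pair *allowed* if it does not conflict. For a symmetric distribution $P$ on allowed ordered pairs, with marginal $p$, put

$$
F(P)=N\,\mathsf H(p)-\binom N2\mathsf I(P)=\binom N2\mathsf H(P)-N(N-2)\,\mathsf H(p).
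$$

Let $P$ maximize $F$. We claim that $P$ is positive on every allowed pair.

The graph of allowed pairs is connected, because the words of weights $n$ and $n-1$ span $\mathbb F_2^n$. So if the claim fails, there is an allowed pair $(x,y)$ with $P(x,y)=0$ and $p(y)>0$. Multiply $P$ by $1-2\tau$ and put mass $\tau$ on each of $(x,y)$ and $(y,x)$. Then $\mathsf H(P)$ increases by $2\tau\ln(1/\tau)+O(\tau)$, while $\mathsf H(p)$ increases by at most $\tau\ln(1/\tau)+O(\tau)$. Hence $F$ increases by at least $N\tau\ln(1/\tau)-O(\tau)$, a contradiction for small $\tau$.

Stationarity now gives $P(x,y)\propto\eta(x)\eta(y)$ on allowed pairs, where $\eta\propto p^{(N-2)/(N-1)}$. Put $\mu(x)=\sum_{y:\,D(x,y)\ge d}\eta(y)$. Summing over $y$ gives $p\propto\eta\mu$, so $\mu\propto p^{1/(N-1)}$ and $\eta\propto\mu^{N-2}$. Thus $\eta_{i\to j}=\eta$ solves the BP equations, and by (10) its Bethe entropy is $\max F$.

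Now let $U$ be any set of $M$ sites, each of which conflicts with at most $vM$ sites of $U$, where $v<1$. The uniform distribution on the allowed pairs of $U$ has $\mathsf H(P)\ge\ln\big(M^2(1-v)\big)$ and $\mathsf H(p)\le\ln M$. Therefore

$$
S^{\rm BP}_n(N,d)\ge N\ln M+\binom N2\ln(1-v). \tag{11}
$$

With the set of Proposition 5, this proves Theorem 3(a).

### B. The largest number of spheres allowed by BP

Apply (11) to a largest code, with $M=N_{\max}$ and $v=1/M$. Since $-\ln(1-1/M)\le1/(M-1)$, the right side is nonnegative for $N\le1+2(M-1)\ln M$. This is the lower bound in Theorem 3(b).

For the upper bound, let $\omega(p,p')$ be the probability that independent samples from $p$ and $p'$ conflict. The Motzkin–Straus theorem [16] states that $\min_p\omega(p,p)$ is the reciprocal of the independence number of the conflict graph. Here that minimum is $1/N_{\max}$.

In any BP solution, $p_{ij}$ is supported on a set of $(p_i\otimes p_j)$-measure $1-\omega(p_i,p_j)$. Hence

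$$
\mathsf I(p_{ij})\ge-\ln\big(1-\omega(p_i,p_j)\big)\ge\omega(p_i,p_j).
$$

With $\bar p=N^{-1}\sum_ip_i$, we obtain

$$
\sum_{i<j}\mathsf I(p_{ij})\ge\frac12\big(N^2\omega(\bar p,\bar p)-N\big)\ge\frac N2\Big(\frac N{N_{\max}}-1\Big).
$$

Since $\mathsf H(p_i)\le n\ln2$, (10) shows that $S^{\rm BP}_n(N,d)<0$ for $N>(1+2n\ln2)N_{\max}$. This completes the proof of Theorem 3. ∎

For fixed $\delta\in(0,1/2)$, the GV bound gives $\ln N_{\max}=\Theta(n)$, and so $N^{\rm BP}_{\max}=\Theta(nN_{\max})$. It is suggested in [1] that no solution of the loopy equations improves on the GV bound exponentially. Taken over all solutions, this statement is therefore equivalent to the conjecture that the GV rate is optimal.

Theorem 3(b) also shows that a BP solution of positive entropy need not correspond to any packing. This is why Theorem 1 requires the direct count of Lemma 6.

## V. Conclusion

For $1/8\le\delta\le1/4$ and $\varphi_-<\varphi<\varphi_+$, the entropy of hard spheres in the Hamming space exceeds the liquid and parity-crystal values at leading order. The interval begins below the density $2H$ at which the cavity count of codes runs out. A glassy state whose entropy is at most (1) cannot be the equilibrium state on this interval either.

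We have not proved that (3) is an equality, or that a typical packing has its distances ordered modulo four. The first statement would have strong consequences, because $Z_n(N,d)\ge(N_{\max}-N)^N$. At $\delta=1/5$, equality for $\varphi$ near $\varphi_+$ would bound the rate of binary codes by $0.39$, whereas the bound of [6] is about $0.46$. It also remains open whether a leading-order correction occurs below $2H$ when $\delta$ lies outside the interval (4).

## Appendix A: Averaging over the orthogonal group

We prove Lemma 4.

*The space $W$.* If $m$ is odd, take $W=E$. If $m$ is even, split the coordinates into two blocks of odd lengths $m_1,m_2$ with $m_2-m_1\in\{0,2\}$. Let $W$ consist of the words that have even weight on each block. In both cases $\dim W=2w$. The dot product is nondegenerate on $W$, because on each block the only nonzero word orthogonal to all even words is the all-ones word, which has odd weight.

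*Low-weight words of $W$.* Write $B_\alpha=\{x\in B:Q(x)=\alpha\}$. By (5),

$$
|B_\epsilon|/|B|\to\kappa/2,\qquad|B_{1-\epsilon}|/|B|\to1-\kappa/2 .
$$

For even $m$ and even $l<d'$, the number of words of weight $l$ in $W$ is

$$
\frac12\binom ml+\frac12\,[z^l]\,(1-z^2)^{m_1}(1+z)^{m_2-m_1}.
$$

The coefficient in the second term has absolute value at most $\binom{m_1+1}{l/2}\le e^{nH/2+o(n)}$. Its sum over $l$ is negligible compared with $|B_\alpha|$. So, for both parities of $m$,

$$
\frac{|B_\alpha\cap W|}{|W|}=(1+o(1))\frac{|B_\alpha|}{|E|}. \tag{A1}
$$

*Counting vectors.* For $t\in W$, nondegeneracy gives

$$
\Big(\sum_{x\in W}(-1)^{Q(x)+t\cdot x}\Big)^2=\sum_{a\in W}(-1)^{Q(a)+t\cdot a}\sum_{x\in W}(-1)^{a\cdot x}=|W| .
$$

Let $x_1,\dots,x_i\in W$ be independent. Expanding the indicator functions in characters, we find that the number of $x\in W$ with prescribed values of $Q(x),\,x\cdot x_1,\dots,x\cdot x_i$ is

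$$
2^{-i-1}|W|+O(|W|^{1/2}). \tag{A2}
$$

*Orbits.* Witt's theorem holds in characteristic two when the associated bilinear form is nondegenerate [17]. It states that every injective linear map from a subspace of $W$ into $W$ that preserves $Q$ extends to an automorphism of $(W,Q)$. So the orbit of an independent tuple consists of all independent tuples with the same values of $Q$ and the same dot products.

For $t\ne0$, the vector $gt$ is therefore uniform on the nonzero vectors with $Q=Q(t)$. By (A2) there are $(\frac12+o(1))|W|$ of these. Together with (A1), this gives (i).

For (ii), build a tuple in the orbit of $(t_1,\dots,t_j)$ one vector at a time, avoiding the span of the earlier vectors. By (A2), for large $n$ there are at least $2^{-j-1}|W|$ choices at each step. The tuple $(g^{-1}t_1,\dots,g^{-1}t_j)$ is uniform on the orbit, and at most $|L|^j$ members of the orbit lie in $L^j$. This gives (ii) with $C_j=2^{j(j+1)}$. ∎

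## Appendix B: Inserting the spheres in batches

We prove Lemma 6. The hypotheses give $Nv\le n$. Put

$$
\bar v=\Big(1+\frac1n\Big)v,\qquad b=\Big\lfloor\frac1{nv}\Big\rfloor,\qquad b'=\Big\lfloor\Big(1-\frac4n\Big)b\Big\rfloor,\qquad R=\Big\lceil\frac N{b'}\Big\rceil=O(n^2).
$$

We use $R$ rounds. In each round we draw $b$ points and keep $b'$ of them. Let $q=(1-\bar v)^b=1-O(1/n)$, $\xi=n^{-4}$ and $\theta=e^{-cn/2}$. Define

$$
M_t=M\,[(1-\xi)q]^t,\qquad\Delta_t=vM\,[(1+\xi)q]^t .
$$

We have $-\ln q=vb'(1+O(1/n))$ and $vb'R\le Nv+1\le n+1$. So, uniformly for $0\le t\le R$,

$$
\Delta_t/M_t\le\bar v,\qquad\ln M_t\ge\ln M-vb't-O(1),\qquad\Delta_t\ge e^{cn-O(1)}. \tag{B1}
$$

Call $U'\subseteq U$ *$t$-good* if $|U'|\ge M_t$ and, for all distinct $x,y\in U'$,

$$
|\Gamma(x)\cap U'|\le\Delta_t,\qquad|\Gamma(x)\cap\Gamma(y)\cap U'|\le\theta\Delta_t .
$$

The set $U$ is $0$-good.

*One round.* Let $U'$ be $t$-good with $t<R$. Draw $z_1,\dots,z_b$ independently and uniformly from $U'$. For $x\in U'$ put $\pi_x=|\Gamma(x)\cap U'|/|U'|\le\bar v$. Say that $x$ *survives* if it conflicts with no $z_i$ and passes an independent test with success probability $q/(1-\pi_x)^b\le1$. Each point survives with probability exactly $q$.

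Take $j\le n^6$ distinct points $x_1,\dots,x_j$ of $U'$. By inclusion–exclusion, the probability that $z_1$ conflicts with none of them is at most

$$
1-\sum_i\pi_{x_i}+\binom j2\theta\bar v\le(1+j^2\theta\bar v)\prod_i(1-\pi_{x_i}).
$$

Here we used $\prod_i(1-\pi_{x_i})\ge1-\sum_i\pi_{x_i}\ge\frac12$. Since $b\bar v\le1$, it follows that

$$
\mathbb P(x_1,\dots,x_j\text{ all survive})\le q^je^{j^2\theta}. \tag{B2}
$$

The number of survivors has mean $q|U'|$. By (B2) with $j=2$, its variance is at most $q|U'|+O(\theta)\,q^2|U'|^2$. By (B1), $|U'|$ is exponentially large. Chebyshev's inequality then shows that there are at least $M_{t+1}$ survivors with probability $1-o(1)$.

Next consider a subset of $U'$ of size at most $K$, where $K\ge e^{cn/3}$. Let $X$ be the number of its survivors. With $j=n^6$, (B2) gives

$$
\mathbb E\,[X(X-1)\cdots(X-j+1)]\le2(qK)^j .
$$

If $X>(1+\xi)qK$, every factor on the left is at least $(1+\xi/2)qK$. Hence

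$$
\mathbb P\big(X>(1+\xi)qK\big)\le2(1+\xi/2)^{-j}\le2e^{-n^2/3}.
$$

Apply this to the sets $\Gamma(x)\cap U'$ with $K=\Delta_t$, and to the sets $\Gamma(x)\cap\Gamma(y)\cap U'$ with $K=\theta\Delta_t$. Both values of $K$ are large enough by (B1), and there are at most $4^n$ sets. So the survivors form a $(t+1)$-good set with probability $1-o(1)$.

The expected number of conflicting pairs among the $z_i$ is at most $\binom b2\bar v\le b/n$. With probability at least $3/4$ there are at most $4b/n$ such pairs.

*Counting the batches.* It follows that at least $\frac12|U'|^b$ sequences $(z_i)$ have at most $4b/n$ conflicting pairs and leave a $(t+1)$-good set for some outcome of the tests. From each such sequence delete one member of every conflicting pair, and then further entries until exactly $b'$ remain. A given $b'$-tuple arises from at most $2^b|U'|^{b-b'}$ sequences.

So $U'$ contains at least $2^{-b-1}M_t^{b'}$ conflict-free $b'$-tuples for which some $(t+1)$-good subset of $U'$ has no conflict with the tuple. For each tuple fix one such subset, and run the next round inside it.

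*Combining the rounds.* Concatenating the $R$ batches gives distinct conflict-free tuples of length $N'=Rb'$, where $N\le N'\le N+b\le2N$. By (B1),

$$
\ln Z_U(N')\ge\sum_{t=0}^{R-1}\big[b'\ln M_t-(b+1)\ln2\big]\ge N'\ln M-\tfrac12vN'^2-O(N).
$$

Finally, $Z_U(N')\le M^{N'-N}Z_U(N)$, and $vN'^2=vN^2+O(N)$ because $vb\le1$. The lemma follows. ∎
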